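# How Accurately Can Second-Order Risk Be Measured? Sharp Limits in a Gaussian Model with Many Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order risk (SOR) is caused by errors in an estimated precision matrix, and these errors cannot be observed. Anderson, Kim and Ryu (2025) measure them through the volatility ratio of the minimum variance portfolio. We determine how accurate any observable measure can be. Our setting has $T$ independent Gaussian return vectors on $N$ stocks, a constant covariance matrix, known unit idiosyncratic variance, and $r$ factors of arbitrary strength, with $\sqrt N\le r\le N^{1-c}$. The forecast precision matrix is fixed and has bounded eigenvalues. If $T/N\to y<1$, the minimax error for the squared Frobenius error of the forecast is $r^{1-\eta+o(1)}$, where
$$\eta=\frac4\pi\arctan y^{1/4}.$$
For the normalized reciprocal of the true minimum variance, the minimax error is $N^{-\eta/2+o(1)}$. Either quantity can be measured consistently on its natural scale if and only if $T\gg N/\log^4N$. For covariance matrices with bounded spectrum and $T=N^b$, $0<b<1$, we also find the exact limiting errors away from a discrete set of exponents $b$. They form a staircase of best polynomial approximation errors.

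**Keywords**— Second-Order Risk, Weak Factors, Precision Matrix, Backtesting, Minimax Lower Bound

## 1 Introduction

A portfolio optimizer acts on an estimated precision matrix $\hat\Sigma^{-1}$, so it inherits the error $\epsilon=\hat\Sigma^{-1}-\Sigma^{-1}$. Anderson, Kim and Ryu (2025), henceforth AKR, define the second-order risk (SOR) bias through the Frobenius norm of $\epsilon$. They argue that Long-History PCA reduces this bias when factors are weak. Because $\Sigma$ is unknown, their empirical evidence rests on a proxy: the ratio of actual to predicted volatility of the estimated global minimum variance portfolio (GMVP). Their Proposition 2 presents this ratio as a definitive measure of the bias.

This paper asks how far that measure can be improved. We allow any function of the returns of all $N$ stocks over $T$ days. We consider two targets: the squared SOR bias, and $\mathbf 1^\top\Sigma^{-1}\mathbf 1/N$, which links the bias to the volatility ratio in AKR's argument. Returns are independent and Gaussian with constant covariance, and the forecast under review is fixed and bounded.

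Our main result concerns factor models with known unit idiosyncratic variance and $r$ factors of unrestricted strength, where $\sqrt N\le r=o(N)$. When $T/N\to y<1$, the optimal rates for both targets are governed by one exponent, $\frac4\pi\arctan y^{1/4}$. The volatility ratio can be estimated with relative error $T^{-1/2}$. For every $y<1$, the true minimum variance cannot be learned at that rate, whatever statistic is used.

We then turn to shorter histories. If also $r\le N^{1-c}$, the threshold for consistent measurement is $N/\log^4N$ days. If the spectrum is instead bounded and the number of factors is unrestricted, the minimax error converges to an explicit constant. That constant drops only when $T$ crosses one of a sequence of critical powers of $N$.

The lower bounds use a growing number of factors that are too weak for PCA to detect. AKR formulate the measurement problem for a general covariance matrix, whereas their consistency theorems assume a fixed number of factors. Our results address the measurement problem and do not contradict those theorems.

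## 2 Related literature

Shepard (2009) and El Karoui (2010) quantify the underprediction of risk in optimized portfolios. When $T$ exceeds $N$ by a fixed proportion, the Wishart distribution gives a root-$N$ estimator of the true minimum variance. With strong factors and fixed $T$, Goldberg et al. (2022) correct the leading eigenvector, and Bernstein et al. (2026) separate estimable from non-estimable parts of the principal component error. We study $T<N$ with $T$ large, and we admit factors below the detection threshold of Baik et al. (2005) and Onatski et al. (2013).

Population spectra can be estimated consistently when $T\asymp N$ (El Karoui, 2008; Ledoit and Wolf, 2015). Hong et al. (2026) obtain consistency for quadratic forms of the precision matrix with $T<N$. Contour estimators (Mestre, 2008; Deitmar, 2025) converge quickly for functions that are analytic on a large enough region. Our targets involve $1/x$ and $1/x^2$, whose pole lies inside that region when $T<N$. To our knowledge, their minimax rates were not known.

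The closest work is that of Kong and Valiant (2017, 2018). They estimate spectral moments from sublinear samples, and we use their statistics for the upper bounds in Theorem 6. For explained variance in regression with a well-conditioned design, they show by moment matching that accuracy $\varepsilon$ takes $N^{1-\Theta(1/\log(1/\varepsilon))}$ observations; see also Verzelen and Gassiat (2018). For our targets, Theorem 6 gives the exact critical sample sizes and the exact error between them. Theorems 4 and 5 require no upper bound on the spectrum.

Several ideas in the proofs come from elsewhere. The duality between moment matching and polynomial approximation follows Lepski et al. (1999) and Cai and Low (2011). Polyanskiy et al. (2017) and Polyanskiy and Wu (2019) combine such duality with complex analysis in discrete problems. Conditioned second moments for spiked models appear in Perry et al. (2018). We combine these tools with Lindeberg's device of replacing one component at a time.

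## 3 Problem Formulation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of singular values. The notation $x\ll y$ means $x/y\to0$ as $N\to\infty$. Positive constants $c,C$ may depend on fixed parameters, but not on $N$, $T$, $r$ or $\Sigma$.

### 3.1 Preliminaries

Let $\hat\Omega=\hat\Sigma^{-1}$ be the forecast and let $a=\mathbf 1/\sqrt N$. The two targets are
$$B(\Sigma)=\|\hat\Omega-\Sigma^{-1}\|_F^2,\qquad J(\Sigma)=a^\top\Sigma^{-1}a .$$
AKR's SOR bias equals $\sqrt B/N$. The true GMVP has variance $1/(NJ)$.

**Remark 1** (What the volatility ratio measures). *The volatility ratio VR satisfies*
$$(\mathrm{VR}^2-1)\,a^\top\hat\Omega a=a^\top\epsilon a+a^\top\epsilon\Sigma\epsilon a .$$
*Proposition 2 of AKR drops the last term, on the grounds that $\epsilon$ is small. Since $a^\top\epsilon a=a^\top\hat\Omega a-J$, measuring the retained term is the same problem as estimating $J$. This remains true if the forecast is computed from the same $T$ days.*

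### 3.2 Observable measures and their accuracy

**Assumption 2.** *The returns $X_1,\dots,X_T$ are independent $\mathcal N(0,\Sigma)$ vectors. The forecast $\hat\Omega$ is nonrandom and symmetric, with $\|\hat\Omega\|\le M$ for a fixed $M$.*

**Definition 3** (Minimax measurement error). *For a target $\Psi$ and a class $\mathcal C$ of covariance matrices, let*
$$\Delta(\Psi,\mathcal C)=\inf_{\hat\Psi}\ \sup_{\Sigma\in\mathcal C}\Big(\mathbb E\big(\hat\Psi-\Psi(\Sigma)\big)^2\Big)^{1/2},$$
*where $\hat\Psi$ ranges over all measurable functions of $X_1,\dots,X_T$. We use the classes*
$$\mathcal F_r=\{I+\Lambda\Lambda^\top:\Lambda\in\mathbb R^{N\times r}\},\qquad \mathcal B_\kappa=\{\Sigma: I\preceq\Sigma\preceq\kappa I\}.$$

We call the nonzero eigenvalues of $\Lambda\Lambda^\top$ the factor strengths. The class $\mathcal F_r$ places no restriction on them, so it accommodates market, narrow and very weak factors together. On this class, $B$ varies over an interval of length $O(r)$, and $J$ lies in $(0,1]$. The natural scales of the two targets are therefore $r$ and $1$.

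## 4 The Limits of Observable SOR Measures

This section treats histories proportional to $N$, then the shortest informative histories, and finally histories that are a fractional power of $N$.

### 4.1 Histories Proportional to the Number of Stocks

**Theorem 4** (The exponent of measurement error). *Under Assumption 2, let $T/N\to y\in(0,1)$, $r\to\infty$ and $r=o(N)$. Put $\eta=\frac4\pi\arctan y^{1/4}$. Then*
$$\Delta(B,\mathcal F_r)=r^{\,1-\eta+o(1)} .$$
*If also $r\ge\sqrt N$, then*
$$\Delta(J,\mathcal F_r)=N^{-\eta/2+o(1)} .$$

*Proof of Theorem 4.* See Section A of the Electronic Companion. □

The exponent has a geometric meaning. The data determine functions of a factor strength $\theta$ accurately when they are analytic on the disc $|\theta|\le\sqrt{N/T}$. The precision matrix depends on $1/(1+\theta)$, which has a pole inside this disc when $T<N$. One must therefore approximate it on $\theta\ge0$ by a function that is analytic on the disc. The cost is set by the harmonic measure of the circle, seen from $-1$, in the disc slit along the positive axis. That harmonic measure is $\eta$.

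Table 1 evaluates the exponent at the horizons discussed by AKR.

| Days $T$ | 40 | 250 | 500 | 1500 |
|---|---|---|---|---|
| $\eta$ at $y=T/2000$ | 0.46 | 0.68 | 0.78 | 0.95 |

Table 1: The exponent in Theorem 4

Note: The value $\eta=1$ corresponds to the root-$N$ rate for $J$. The entries are asymptotic exponents and are not finite-sample error bounds.

### 4.2 The Shortest Informative History

**Theorem 5** (Necessary and sufficient history). *Under Assumption 2, let $\sqrt N\le r\le N^{1-c_0}$ for a fixed $c_0>0$. The following are equivalent:*

*(a) $T\gg N/\log^4N$;*

*(b) $\Delta(J,\mathcal F_r)\to0$;*

*(c) $\Delta(B,\mathcal F_r)/r\to0$.*

*Proof of Theorem 5.* See Section A of the Electronic Companion. □

The SOR bias can thus be measured from a history much shorter than $N$, even with arbitrarily strong factors. The saving is only a power of $\log N$.

### 4.3 Short Histories and Bounded Spectra

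Fix $\kappa>1$. Let $E_k(f)$ be the error of the best uniform approximation of $f$ on $[1,\kappa]$ by polynomials of degree at most $k$. Chebyshev's formula (Achieser, 1956) gives
$$E_k(1/x)=\frac{\kappa-1}{2\kappa}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{k}.$$

**Theorem 6** (Exact limiting errors). *Under Assumption 2, let $T\gg\log N$ and fix an integer $k$.*

*(i) If $k\ge1$ and $N^{1-1/k}\ll T\ll N^{1-1/(k+1)}$, then $\Delta(J,\mathcal B_\kappa)\to E_k(1/x)$.*

*(ii) If $k\ge2$ and $N^{1-2/k}\ll T\ll N^{1-2/(k+1)}$, then, with $w_i$ the eigenvalues of $\hat\Omega$,*
$$\frac{\Delta(B,\mathcal B_\kappa)}N=\frac1N\sum_{i=1}^NE_k\big((w_i-1/x)^2\big)+o(1).$$
*In the same range, let $B_1,B_2$ be the targets for two forecasts $\hat\Omega_1,\hat\Omega_2$ satisfying Assumption 2. Then*
$$\frac{\Delta(B_1-B_2,\mathcal B_\kappa)}N=\frac{2\|\hat\Omega_1-\hat\Omega_2\|_*}{N}\,E_k(1/x)+o(1).$$

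*Proof of Theorem 6.* See Section A of the Electronic Companion. □

Between consecutive critical lengths, more data leave the limiting error unchanged. For example, $N^{0.51}$ days and $N^{0.66}$ days give the same limiting minimax error for $J$.

### 4.4 Factors of Diverging Strength

The lower bound in Theorem 4 uses factors of bounded strength. AKR follow Bai and Ng (2023) and let strengths grow like $N^\alpha$ with $\alpha>0$. For short enough histories, the obstruction persists under this scaling.

**Proposition 7** (Inconsistency with diverging strengths). *Fix $\alpha\in(0,1/2)$ and $c_0\in(0,1-2\alpha)$. Let $\mathcal W$ consist of the matrices $I+\Lambda\Lambda^\top$ with at most $\sqrt N$ factors, all of strength in $[N^\alpha,2N^\alpha]$. Under Assumption 2, if $T\le N^{1-2\alpha-c_0}$, then $\liminf\Delta(J,\mathcal W)>0$.*

*Proof of Proposition 7.* See Section A of the Electronic Companion. □

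## 5 Conclusion

AKR use a long history to reduce second-order risk. In a Gaussian market that may contain many weak factors, a long history is also needed to measure it. We have found the optimal exponent for histories proportional to $N$, the threshold $N/\log^4N$ for consistency, and the exact errors for short histories under a bounded spectrum.

The lower bounds carry over to any larger model that contains ours, including models with changing volatilities or loadings. The upper bounds rely on constant covariance and, in Theorems 4 and 5, on a known common idiosyncratic variance. Our estimators establish attainability and are not tuned for practice. We leave open the rate for $J$ with fewer than $\sqrt N$ factors, and the limits at the critical lengths in Theorem 6.

# Electronic Companion

## A Proofs

### A.1 Tools for the lower bounds

Call random orthonormal vectors $u_1,\dots,u_p$ *$s$-diffuse* if the following holds for each $i$. Given the other vectors, two conditionally independent copies $u,u'$ of $u_i$ satisfy
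$$\mathbb E\langle u,u'\rangle^{2j}\le(2j-1)!!\,s^j\qquad(j\ge1).$$
Independent uniform unit vectors in dimension $n$ satisfy this inequality with $s=1/n$. We use two constructions.

**(D1)** A uniformly random frame of $p$ vectors in an $n$-dimensional subspace is $s$-diffuse with $s=1/(n-p)$. A union of independent such frames in orthogonal subspaces is $s$-diffuse with the largest of their values of $s$.

**(D2)** Fix $\beta\in(0,1)$. Take orthonormal vectors with $\langle u_i,a\rangle=\sqrt{\beta/p}$, and apply a uniformly random orthogonal map that fixes $a$. The result is $s$-diffuse with
$$s=\frac1{N-p}+\Big(\frac{\beta}{(1-\beta)p}\Big)^2 .$$

To verify this, let $a'$ be the projection of $a$ orthogonal to the other $p-1$ vectors, so that $\|a'\|^2\ge1-\beta$. Conditionally,
$$u_i=\sqrt\gamma\,\frac{a'}{\|a'\|}+\sqrt{1-\gamma}\,v,\qquad \gamma\le\frac{\beta}{(1-\beta)p},$$
where $v$ is a uniform unit vector in dimension $N-p$. Hence $\langle u,u'\rangle=\gamma+(1-\gamma)\langle v,v'\rangle$. Expand its $2j$th power and use $\binom{2j}{2l}(2j-2l-1)!!\le\binom jl(2j-1)!!$.

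Write $\Sigma_\theta=I+\sum_i\theta_iu_iu_i^\top$. After averaging over the directions, our targets are additive:
$$\mathbb E_u\Psi(\Sigma_\theta)=\Psi(I)+\sum_ig_i(\theta_i),\qquad g_i(0)=0. \tag{1}$$
For $J$ under (D2), $g_i=(\beta/p)g^J$. For $B$ under (D1), $g_i=g^B$. Here
$$g^J(\theta)=\frac1{1+\theta}-1,\qquad g^B(\theta)=\frac1{(1+\theta)^2}-1-2\bar w\,g^J(\theta),$$
and $\bar w=\mathbb E\,u_i^\top\hat\Omega u_i\in[-M,M]$. For a signed measure $\nu$, define
$$\chi_R(\nu)^2=\sum_{j\ge1}R^{-2j}\Big(\int\theta^j\,d\nu\Big)^2 .$$

**Lemma 8** (Replacing one factor at a time). *Let $u_1,\dots,u_p$ be $s$-diffuse. Fix $\lambda>1$ and let $R_1<R_2\le(\lambda^2sT)^{-1/2}$. Let $\nu_1,\dots,\nu_p$ be signed measures on $[0,R_1]$ whose positive and negative parts have mass at most one. Suppose that $\Sigma_\theta\in\mathcal C$ whenever every $\theta_i\in\{0\}\cup\operatorname{supp}\nu_i$, that (1) holds, and that $|\Psi|\le CN$ on $\mathcal C$. Then*
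$$\sum_i\int g_i\,d\nu_i\le\Big(2+\sum_i\chi_{R_2}(\nu_i)\Big)\Delta(\Psi,\mathcal C)+CN^2e^{-cT}.$$

*Proof.* Take an estimator $\hat\Psi$ with worst-case root mean squared error $\Delta'$. By clipping, we may assume $|\hat\Psi|\le CN$. Add atoms at zero to the two parts of $\nu_i$ to obtain probability measures $\mu_i^\pm$.

Let $\mathbb E_i$ refer to independent strengths with $\theta_l\sim\mu_l^+$ for $l\le i$ and $\theta_l\sim\mu_l^-$ for $l>i$. By (1),
$$\sum_i\int g_i\,d\nu_i=\mathbb E_p\Psi-\mathbb E_0\Psi\le2\Delta'+\sum_i\big(\mathbb E_i\hat\Psi-\mathbb E_{i-1}\hat\Psi\big).$$

Fix $i$ and condition on $\mathcal G=(u_l,\theta_l,u_l^\top X_t)_{l\ne i,\,t\le T}$. On the orthogonal complement of these $u_l$, the data matrix has the law of $Z+\sqrt{\theta_i}\,u_if^\top$. Here $Z$ and $f\in\mathbb R^T$ are standard Gaussian.

Condition $f$ on $\|f\|^2\le\lambda T$. This changes each of the two expectations by at most $CNe^{-cT}$. Let $L_\theta$ be the resulting likelihood ratio, given $\mathcal G$ and $\theta_i=\theta$, with respect to the law $Q$ under which $\theta_i=0$. Gaussian integration gives
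$$\mathbb E_Q[L_\theta L_{\theta'}\mid\mathcal G]=\mathbb E\exp\big(\sqrt{\theta\theta'}\langle u,u'\rangle\langle f,f'\rangle\big)=\sum_{j\ge0}c_j(\theta\theta')^j .$$
The conditioned $f$ is still rotation invariant, so
$$0\le c_j\le\frac{((2j-1)!!)^2}{(2j)!}\,s^j\,\frac{(\lambda T)^{2j}}{T^j}\le R_2^{-2j}.$$
Thus $\ell=\int L_\theta\,d(\mu_i^+-\mu_i^-)$ has conditional mean zero and conditional second moment at most $\chi_{R_2}(\nu_i)^2$.

Under $Q$, the covariance matrix belongs to $\mathcal C$, and its target value $\Psi_Q$ is $\mathcal G$-measurable. Up to the conditioning error, the $i$th increment is therefore
$$\mathbb E_Q[(\hat\Psi-\Psi_Q)\ell]\le\Delta'\chi_{R_2}(\nu_i).$$
Sum over $i$ and take the infimum over estimators. □

**Lemma 9** (A nearly invisible change of strengths). *Let $1<R_1<R_2$, let $\eta_1=\frac4\pi\arctan R_1^{-1/2}$, and let $g$ be $g^J$ or $g^B$. There is $c>0$, depending only on $M$ and $R_1/R_2$, with the following property. If $\delta>0$ and $\delta^{1-\eta_1}<c$, then some signed measure $\nu$ on $[0,R_1]$ of total variation at most one satisfies*
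$$\chi_{R_2}(\nu)\le\delta,\qquad\int g\,d\nu\ge c\,\delta^{\eta_1}.$$

*Proof.* For a real polynomial $h=\sum h_j\theta^j$, put $|h|_2^2=\sum h_j^2R_2^{2j}$. On $C[0,R_1]$ define the seminorm
$$q(f)=\inf_h\{\|f-h\|_\infty+\delta|h|_2\}.$$
By the Hahn–Banach theorem, some linear functional $\nu$ satisfies $|\nu(f)|\le q(f)$ for all $f$, and $\nu(g)=q(g)$. Since $q(f)\le\|f\|_\infty$, it is a measure of total variation at most one. Since $q(h)\le\delta|h|_2$, it satisfies $\chi_{R_2}(\nu)\le\delta$. It remains to bound $q=q(g)$ from below.

Let $d=1$ for $g^J$ and $d=2$ for $g^B$. Then $(1+\theta)^dg$ is a polynomial of degree at most $d$ with bounded coefficients, and it equals one at $\theta=-1$. On the slit disc $\{|\theta|<R_1\}\setminus[0,R_1)$, consider the bounded analytic function
$$\phi(\theta)=\frac{(1+\theta)^d\,(g-h)(\theta)}{(1+\sqrt{-\theta})^{2d}} .$$
We have $\phi(-1)=4^{-d}$ and $|1+\sqrt{-\theta}|^2\ge1+|\theta|$. Hence $|\phi|\le\|g-h\|_\infty$ on the slit. On the circle, the Cauchy–Schwarz inequality gives $|\phi|\le C(1+|h|_2)$.

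The harmonic function $\frac4\pi\operatorname{Re}\arctan\sqrt{-\theta/R_1}$ equals zero on the slit, one on the circle, and $\eta_1$ at $-1$. Apply the maximum principle to $\log|\phi|$ and let $h$ approach the infimum. This gives
$$\tfrac1{16}\le C\,q^{1-\eta_1}(1+q/\delta)^{\eta_1}.$$
Take $c=1/(32C)$. If $q<\delta$, then $\delta^{1-\eta_1}\ge c$, which is excluded. So $q\ge\delta$, and the display yields $q\ge c\,\delta^{\eta_1}$. □

### A.2 Tools for the upper bounds

In this subsection $\Sigma\in\mathcal F_r$, $2r\le T\le N$, and $T$ is large. Write
$$\mathbf X=[X_1,\dots,X_T]/\sqrt T=\Sigma^{1/2}Z/\sqrt T,\qquad S=\mathbf X\mathbf X^\top,\qquad K=\mathbf X^\top\mathbf X,$$
where $Z$ is standard Gaussian. The matrix $K-Z^\top Z/T$ is positive semidefinite with rank at most $r$. Define the observable quantities
$$G=(K-\zeta)^{-1},\qquad m(\zeta)=\frac{\operatorname{tr}G}T,\qquad \Pi(\zeta)=I-\mathbf XG\mathbf X^\top=-\zeta(S-\zeta)^{-1}.$$
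For $\vartheta\in(0,1)$, let $\Gamma$ consist of the rays $\zeta=-1+te^{\pm i\vartheta}$, $t\ge0$. It runs inward on the lower ray and outward on the upper ray. We write $\Xi$ for any factor of the form $C(N/(T\vartheta))^C$.

**Lemma 10** (Resolvent bound for arbitrary strengths). *For every nonrandom matrix $A$ and every $\zeta\in\Gamma$,*
$$\Big\|\operatorname{tr}A\big(\Pi(\zeta)-(I+m(\zeta)\Sigma)^{-1}\big)\Big\|_{L^2}\le\frac{\Xi\,\|A\|_F}{\sqrt N}.$$

*Proof.* **Step 1: norm bounds.** Write $\Sigma^{1/2}=I+UDU^\top$, where $U$ has $r$ orthonormal columns. Let $s_0$ be the least singular value of $Z^\top U$. Halko et al. (2011, Proposition 10.4) give $\mathbb P(\sqrt T/s_0\ge2eu)\le u^{-T/2}$ for $u\ge1$. Hence
$$W=1+\|Z\|/\sqrt N+\sqrt T/s_0$$
has bounded moments of every fixed order. Below, $\lesssim$ hides a factor $\Xi W^C$.

For any vector $v$,
$$s_0\|DU^\top v\|\le\sqrt T\|\mathbf X^\top v\|+\|Z\|\|v\|.$$
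It follows that $\|\Sigma^{1/2}(S+I)^{-1/2}\|\lesssim1$. Put $\sigma=1+t$. We have $|\zeta|\le\sigma$, and $|x-\zeta|\ge c\vartheta(x+\sigma)$ for $x\ge0$. The singular value decomposition of $\mathbf X$ now gives
$$\|G\|\lesssim\sigma^{-1},\quad\|\mathbf XG\|\lesssim\sigma^{-1/2},\quad\|\Sigma^{1/2}\mathbf XG\|\lesssim1,\quad\|\Pi\Sigma^{1/2}\|\lesssim\sigma^{1/2}.$$

By symmetry, take $\zeta$ on the upper ray. Every $(x-\zeta)^{-1}$ with $x\ge0$ lies in the convex cone $0\le\arg z\le\pi-\vartheta$. So do $m$ and $\bar m=\mathbb Em$. For $z$ in this cone, $|1+zx|\ge c\vartheta(1+|z|x)$.

At least half the eigenvalues of $K$ are at most $\|Z\|^2/T$. Projecting on the bisector of the cone and applying Jensen's inequality gives $|\bar m|\ge c\vartheta T/(N\sigma)$. With $H=(I+\bar m\Sigma)^{-1}$, we obtain
$$\|\Sigma^{1/2}H\|\lesssim\sigma^{1/2},\qquad\|\Sigma H\|\lesssim\sigma,\qquad\|(I+m\Sigma)^{-1}\|\lesssim1 .$$
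Also $\|\nabla_Zm\|=2T^{-3/2}\|\Sigma^{1/2}\mathbf XG^2\|_F\lesssim1/(T\sigma)$. The Gaussian Poincaré inequality in $L^4$ gives
$$\|m-\bar m\|_{L^4}\le\Xi/(T\sigma). \tag{2}$$

**Step 2: integration by parts.** Put
$$Y_1=\Sigma^{1/2}HA\Pi\Sigma^{1/2},\qquad Y_2=\Sigma^{1/2}HA\mathbf XG,\qquad Y_3=\Sigma^{1/2}\mathbf XG,$$
and let $V=Y_2/\sqrt T$. Step 1 gives
$$\|Y_1\|_F\lesssim\sigma\|A\|_F,\quad\|Y_2\|_F\lesssim\|A\|_F,\quad\|Y_3\|_F\lesssim\sqrt T,\quad\|G\|_F\lesssim\sqrt T/\sigma.$$
Since $d(\mathbf XG)=\Pi\,d\mathbf X\,G-\mathbf XG\,d\mathbf X^\top\mathbf XG$, we have
$$dV=\frac{Y_1\,dZ\,G-Y_2\,dZ^\top Y_3}T,\qquad\operatorname{div}V=m\operatorname{tr}Y_1-\frac{\operatorname{tr}Y_2^\top Y_3}T .$$
Each of $\|V\|_F$, $\|\nabla V\|_F$ and $|\operatorname{tr}Y_2^\top Y_3|/T$ is $\lesssim\|A\|_F/\sqrt N$.

The second-order Stein inequality (Bellec and Zhang, 2021) states that
$$\mathbb E|\operatorname{tr}Z^\top V-\operatorname{div}V|^2\le\mathbb E\|V\|_F^2+\mathbb E\|\nabla V\|_F^2.$$
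Here $\operatorname{tr}Z^\top V=\operatorname{tr}HA(I-\Pi)$. Therefore
$$\operatorname{tr}HA-\operatorname{tr}HA\Pi-m\operatorname{tr}\Sigma HA\Pi$$
has $L^2$ norm at most $\Xi\|A\|_F/\sqrt N$.

By (2) and $|\operatorname{tr}Y_1|\le\sqrt N\|Y_1\|_F$, replacing $m$ by $\bar m$ costs a term of the same size. The expression then equals $\operatorname{tr}A(H-\Pi)$. Finally,
$$H-(I+m\Sigma)^{-1}=(m-\bar m)\,\Sigma H(I+m\Sigma)^{-1},$$
and by (2) its trace against $A$ obeys the same bound. □

Consider the observable curve $x(\zeta)=-1/m(\zeta)$, $\zeta\in\Gamma$. Its imaginary part has the sign of $\operatorname{Im}\zeta$, and it meets the real axis only at $x(-1)<0$. It satisfies $|x(\zeta)|\ge c\vartheta$, and $x(\zeta)\sim\zeta$ at infinity. Close it by an arbitrarily large arc through the positive axis. The closed curve winds once clockwise around each eigenvalue of $\Sigma$. It does not wind around any real point to the left of $x(-1)$.

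**Lemma 11** (The estimator). *Let $h_1,h_2$ be rational functions that vanish at infinity and satisfy $|h_d(x)-x^{-d}|\le b$ on $[1,\infty)$. Let $\mathcal A$ be the event that the curve neither meets nor winds around their poles, and that $|xh_d(x)|\le L$ along $x(\Gamma)$. If $\mathbb P(\mathcal A)\ge1-Ce^{-cT}$ uniformly on $\mathcal F_r$, then*
$$\Delta(B,\mathcal F_r)\le Crb+\Xi L+CNe^{-cT},\qquad\Delta(J,\mathcal F_r)\le2b+\frac{\Xi L}{\sqrt N}+Ce^{-cT}.$$

*Proof.* On $\mathcal A$, Cauchy's formula and the substitution $x=x(\zeta)$ give
$$h_d(\Sigma)=\frac1{2\pi i}\int_\Gamma h_d(x(\zeta))\frac{m'(\zeta)}{m(\zeta)}\,(I+m(\zeta)\Sigma)^{-1}d\zeta .$$
Let $\hat H_d$ be the same integral with $\Pi(\zeta)$ in place of the inverse. The scalar weight has modulus at most $L|m'|\le CL(\vartheta\sigma)^{-2}$, which is integrable on $\Gamma$. Lemma 10 and Minkowski's inequality give
$$\big\|\mathbb 1_{\mathcal A}\operatorname{tr}A(\hat H_d-h_d(\Sigma))\big\|_{L^2}\le\Xi L\|A\|_F/\sqrt N .$$

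Set $\tilde H_d=\hat H_d+(1-h_d(1))I$. The matrix $h_d(\Sigma)+(1-h_d(1))I-\Sigma^{-d}$ has rank at most $r$ and norm at most $2b$. On $\mathcal A$, estimate $B$ and $J$ by the real parts of
$$\|\hat\Omega\|_F^2-2\operatorname{tr}\hat\Omega\tilde H_1+\operatorname{tr}\tilde H_2\qquad\text{and}\qquad a^\top\tilde H_1a .$$
Off $\mathcal A$, report zero. The bounds follow by taking $A=\hat\Omega$, $I$ and $aa^\top$. □

### A.3 Proofs of the main results

*Proof of Theorem 4.* Put $R=y^{-1/2}>1$.

**Lower bounds.** Fix $1<R_1<R_2<R$. For $B$, use (D1) in $\mathbb R^N$ with $p=r$. For $J$, use (D2) with $p=\lfloor\sqrt N\rfloor$ and a small fixed $\beta$. If $\lambda$ is close to one and $\beta$ is small enough, then $R_2\le(\lambda^2sT)^{-1/2}$ for large $N$.

Let every $\nu_i$ be the measure of Lemma 9 with $\delta=1/p$. Lemma 8 gives
$$3\Delta(B,\mathcal F_r)\ge c\,r^{1-\eta_1}-CN^2e^{-cT},\qquad3\Delta(J,\mathcal F_r)\ge c\beta\,p^{-\eta_1}-CN^2e^{-cT}.$$
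As $R_1\uparrow R$, we have $\eta_1\downarrow\eta$.

**Upper bounds: the rational functions.** Fix $0<\eta'<\eta$. Choose $R'>R$ such that $\eta''=\frac4\pi\arctan R'^{-1/2}$ exceeds $\eta'$. On the Riemann sphere, let
$$\mathcal K=\{|x-1|\le R\}\cup[-R^2-1,\infty],\qquad x_*=-R^2-2 .$$
For a large constant $\ell$, put $D=e^{\ell\pi/4}$ and define on the disc
$$\phi(x)=\cosh\Big(\ell\arctan\sqrt{(1-x)/R'}\Big).$$
This function is analytic, because it is even in the square root. Extend it continuously by constants along the two real pieces of $\mathcal K$. Then $|\phi|\le1$ on $[1,\infty]$, $|\phi|\le D$ on $\mathcal K$, and $\phi(0)\ge D^{\eta''}/2$.

The complement of $\mathcal K$ is connected, and $\phi$ is continuous on $\mathcal K$ and analytic in its interior. By Mergelyan's theorem, some polynomial in $1/(x-x_*)$ approximates $\phi$ within one on $\mathcal K$. Divide it by its value at zero. For $\ell$ large, the resulting function $P$ satisfies
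$$P(0)=1,\qquad|P|<D^{-\eta'}\text{ on }[1,\infty],\qquad|P|<D^{1-\eta'}\text{ on an open set }\mathcal U\supset\mathcal K .$$

For an integer $n\ge1$, define
$$h_d(x)=x^{-d}\big(1-(n+1)P(x)^n+nP(x)^{n+1}\big).$$
The bracket is divisible by $(1-P)^2$, so the only pole of $h_d$ is $x_*$. In Lemma 11 we may take $b=CnD^{-n\eta'}$ and $L=CnD^{n(1-\eta')}$, provided that
$$x(\Gamma)\subset\mathcal U\qquad\text{and}\qquad x(-1)>x_* . \tag{3}$$

**Upper bounds: the event (3).** The spectral distribution of $Z^\top Z/T$ converges to a Marchenko–Pastur law with mean $R^2$ (Bai and Silverstein, 2010). If $m_0$ is the Stieltjes transform of that law, then $x_0=-1/m_0(\zeta)$ solves $F(x_0)=\zeta$, where
$$F(x)=1+R^2+(x-1)+\frac{R^2}{x-1}.$$
The value $F(x)$ is real only if $x$ is real or $|x-1|=R$. For real $x<-R^2-1$, we have $F(x)<-1$. The image under $F$ of the complement of $\mathcal U$ is therefore compact and disjoint from $[-1,\infty]$.

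Fix $\vartheta$ so small that this image misses $\Gamma$. Then $x_0(\Gamma\cup\{\infty\})$ is a compact subset of $\mathcal U$. Jensen's inequality also gives $x_0(-1)\ge-R^2-1>x_*$. So (3) holds whenever $\sup_\Gamma|m-m_0|$ is below a fixed positive constant.

This supremum is at most $C$ times the Kolmogorov distance between the spectral distribution of $K$ and the limit law. Replacing $K$ by $Z^\top Z/T$ changes that distance by at most $r/T=o(1)$. For $Z^\top Z/T$, the distance has mean $o(1)$, and it changes by at most $2/T$ when one column of $Z$ is replaced. By McDiarmid's inequality, (3) fails with probability at most $Ce^{-cT}$.

Now $\Xi=O(1)$. Choose $n$ with $D^n\asymp r$ for $B$, and with $D^n\asymp\sqrt N$ for $J$. Lemma 11 gives the bounds $Cr^{1-\eta'}\log r$ and $CN^{-\eta'/2}\log N$. Let $\eta'\uparrow\eta$. □

*Proof of Theorem 5.* The minimax errors are nonincreasing in $T$.

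**Necessity of (a).** If (a) fails, pass to a subsequence and increase $T$ so that $T\asymp N/\log^4N$. Use (D1) with $p=r$ for $B$. Use (D2) with $p=\lfloor\sqrt N\rfloor$ and $\beta=1/2$ for $J$. In both cases $s\le3/N$.

Take $\lambda=2$, $R_2=\sqrt{N/(12T)}$ and $R_1=R_2/2$. Then $R_1\asymp\log^2N$, so $\eta_1=O(1/\log N)$ and $p^{-\eta_1}\ge c$. Lemmas 8 and 9 with $\delta=1/p$ give $\Delta(B,\mathcal F_r)\ge cr$ and $\Delta(J,\mathcal F_r)\ge c$.

**Sufficiency of (a).** After discarding days, we may assume that $R=\sqrt{N/T}$ satisfies $1\ll R\ll\log^2N$. Take $\vartheta=1/R$, so that $\Xi\le C\log^CN$.

With probability at least $1-Ce^{-cT}$, the singular values of $Z/\sqrt T$ lie within $1.2$ of $R$. Then all but $r$ of the eigenvalues $k_i$ of $K$ lie within $3R$ of $R^2$. We claim that on this event the curve lies in
$$\mathcal V=\{|x|\le C_0R\}\cup\{|\operatorname{Im}x|\le|x|/4\}$$
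for an absolute constant $C_0$.

Put $v=\zeta-R^2$. If $|v|<100R$, then $|\operatorname{Im}\zeta|\ge R/2$. Hence $|\operatorname{Im}m|\ge c/R$ and $|x|\le C_0R$. If $|v|\ge100R$, then
$$|1+vm|=\Big|\frac1T\sum_i\frac{k_i-R^2}{k_i-\zeta}\Big|\le\frac3{97}+\frac{CrR^3}T\le\frac1{20}.$$
In this case we also have $|\operatorname{Im}v|\le(|v|+R^2+1)/R\le|v|/50$. So $x=v/(1-(1+vm))$ lies in the second part of $\mathcal V$, which proves the claim.

Let $\rho=2C_0R$ and let $\mathrm{Ch}_n$ be the Chebyshev polynomial of degree $n$. Define
$$w(x)=\frac{2\rho(x-1)}{\rho^2+x^2},\qquad\psi(x)=\frac{\mathrm{Ch}_n(1-2w(x))}{\mathrm{Ch}_n(1+4/\rho)},\qquad h_d(x)=\frac{(1-\psi(x))^2}{x^d}.$$
Since $\psi(0)=1$, the only poles of $h_d$ are $\pm i\rho$. They lie outside the star-shaped set $\mathcal V$, so the closed curve does not wind around them.

On $[1,\infty)$ we have $0\le w\le1$, and hence $|\psi|\le2e^{-n/\sqrt\rho}$. On $\mathcal V$ we have $|\rho^2+x^2|\ge\frac35(\rho^2+|x|^2)$, so $|w|\le2$ and $|\psi|\le11^n$. Lemma 11 applies with $b=Ce^{-n/\sqrt\rho}$ and $L=CR\,121^n$.

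Take $n=\lfloor(\log r)/20\rfloor$. Then $L\le CRr^{1/4}$, and $b\to0$ because $\sqrt\rho\ll\log N$. Both (b) and (c) follow. □

*Proof of Theorem 6.* Up to a known constant, each target has the form $\sum_iv_i^\top f_i(\Sigma)v_i$ with orthonormal $v_i$.

- For $J$, there is one term, with $v_1=a$ and $f_1=1/x$.
- For $B$, the $v_i$ diagonalize $\hat\Omega$, and $f_i=(w_i-1/x)^2$.
- For $B_1-B_2$, the $v_i$ diagonalize $\hat\Omega_1-\hat\Omega_2$, with eigenvalues $w_i$, and $f_i=-2w_i/x$.

**Upper bounds.** For $1\le j\le k$, let $U_j(A)$ be the average of
$$\operatorname{tr}(AX_{t_1}X_{t_1}^\top\cdots X_{t_j}X_{t_j}^\top)$$
over ordered tuples of distinct dates. Its mean is $\operatorname{tr}A\Sigma^j$.

Write $X_tX_t^\top=\Sigma+\xi_t$ and expand. For any fixed matrix $Y$,
$$\mathbb E(\operatorname{tr}Y\xi_t)^2\le C\|Y\|_F^2,\qquad\mathbb E\|Y\xi_t\|_F^2\le CN\|Y\|_F^2 .$$
A product with $l\ge1$ factors $\xi_t$ therefore has second moment at most $C\|A\|_F^2N^{l-1}$. Products whose factors $\xi_t$ use different sets of dates are uncorrelated. Averaging divides the bound by $\binom Tl$, so
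$$\operatorname{Var}U_j(A)\le C\|A\|_F^2\,N^{k-1}/T^k .$$

Replace each $f_i$ by its best approximation of degree $k$. This changes the target by at most $\sum_iE_k(f_i)$ and turns it into $\sum_{j=0}^k\operatorname{tr}A_j\Sigma^j$. The term $j=0$ is known, and we estimate the others by $U_j(A_j)$. In (i), $\|A_j\|_F^2\le C$, so the variance is $o(1)$. In (ii), $\|A_j\|_F^2\le CN$, so the variance is $o(N^2)$.

**Lower bounds.** Let $f$ be continuous on $[1,\kappa]$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[0,\kappa-1]$ of total variation at most two that annihilates polynomials of degree at most $k$ and satisfies
$$\int f(1+\theta)\,d\nu=2E_k(f).$$
Its positive and negative parts have equal mass, at most one. If $s\asymp1/N$, $\lambda=2$ and $R_2=(4sT)^{-1/2}$, then $\chi_{R_2}(\nu)=O((T/N)^{(k+1)/2})$.

For (i), use (D2) with $p=\lfloor\sqrt N\rfloor$ and any fixed $\beta<1$. Then $p\,\chi_{R_2}(\nu)\to0$. Lemma 8 gives $\Delta(J,\mathcal B_\kappa)\ge\beta E_k(1/x)-o(1)$. Let $\beta\uparrow1$.

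For (ii), fix a small $\delta>0$ and group the $w_i$ into $O(1/\delta)$ intervals of length $\delta$. Discard the groups with fewer than $\delta^2N$ members, which removes $O(\delta N)$ indices. For each remaining group, of size $n$, draw an independent uniform frame of $\lfloor(1-\delta)n\rfloor$ vectors in the span of its $v_i$. By (D1), we may take $s=1/(\delta^3N)$.

For a vector in a given frame, (1) holds with $g(\theta)=\bar f(1+\theta)-\bar f(1)$, where $\bar f$ is the average of the $f_i$ in that group. Assign to this vector the measure $\nu$ associated with $\bar f$. Within the group, $|E_k(\bar f)-E_k(f_i)|\le C\delta$. The sum of the quantities $\chi_{R_2}$ is $O(N(T/N)^{(k+1)/2})=o(1)$. Lemma 8 gives
$$\Delta\ge\sum_iE_k(f_i)-C\delta N-o(N).$$
Let $\delta\downarrow0$. □

*Proof of Proposition 7.* By monotonicity, take $T=\lfloor N^{1-2\alpha-c_0}\rfloor$. Fix $k\ge1$ with $c_0(k+1)>1$. Let $\nu$ carry the divided-difference weights at the $k+2$ nodes $0$ and $N^\alpha(1+j/k)$, $0\le j\le k$. Scale it to have total variation two and $\nu(\{0\})>0$.

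The weights do not depend on $N$, and $\nu$ annihilates polynomials of degree at most $k$. Since $g^J=-1+o(1)$ at the nonzero nodes, we have $\int g^Jd\nu=\nu(\{0\})+o(1)$.

Use (D2) with $p=\lfloor\sqrt N\rfloor$ and $\beta=1/2$. Take $\lambda=2$, $R_1=2N^\alpha$ and $R_2=\sqrt{N/(12T)}$. Then
$$p\,\chi_{R_2}(\nu)=O\big(N^{(1-c_0(k+1))/2}\big)\to0 .$$
Lemma 8 gives $\liminf\Delta(J,\mathcal W)\ge\nu(\{0\})/4$. □
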